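# ASYMMETRY BOUNDS FOR THE FULL-STEP FRANK-WOLFE METHOD FOR UNIFORMLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each iteration of the generalized Frank-Wolfe method of Hammond and Magnanti minimizes a linear function and then solves a one-dimensional variational inequality. We study how much asymmetry of the Jacobian this method tolerates. For continuously differentiable, uniformly monotone maps with condition number $\kappa$, we show that it converges on every compact convex subset of $R^n$, with squared error $O(1/k)$, if the relative asymmetry $\alpha$ is at most $\varepsilon/(n^3\log 2n)$. Here $1/\varepsilon$ is a polynomial in $\kappa$ alone. Polynomial dependence on the dimension is necessary: for every $n\ge19$ we construct a stable cycle for an affine map with $\alpha\le13/n$ whose matrix has a positive definite square.

For the same class of maps we prove two results that do not involve the dimension. On a set of diameter $D$, the squared error always falls to $O(\kappa^2D^2e^{-\varepsilon/\alpha})$. If the solution lies at distance $\delta>0$ from the relative boundary and $\alpha\le\varepsilon/\log(D/\delta)$, then convergence is linear. Both results are sharp apart from constants, including the value of $\varepsilon$.

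KEYWORDS: variational inequalities, Frank-Wolfe algorithm, asymmetric Jacobian, line search, cycling.

## 1. INTRODUCTION

The Frank-Wolfe method (Frank and Wolfe [1956]) has long been a standard way to compute equilibria, notably in traffic networks (LeBlanc et al. [1975]). It needs no projections and, when used with a line search, has no parameters. Its analysis, however, rests on an objective function, and many equilibrium models have none. Such models lead to the variational inequality problem VI$(f,C)$:

$$\text{find } x^*\in C \text{ such that } \langle f(x^*),x-x^*\rangle\ge0 \text{ for all } x\in C. \tag{1}$$

Hammond and Magnanti [1985] asked when descent methods still converge if they are applied directly to (1), and how fast. For unconstrained affine problems with positive definite matrix $M$, they showed that steepest descent converges if $M^2$ is positive definite. For constrained problems they stated a Frank-Wolfe method whose *full step* solves a one-dimensional variational inequality. They saw it cycle only for strongly asymmetric maps, and expected convergence to require at least the condition on $M^2$, but obtained no convergence theorem. Does a small amount of asymmetry leave this method convergent, whatever the ground set? If so, how small must it be?

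Later results concern other steplengths. Magnanti and Perakis [2004] use line searches on potential functions. For prescribed vanishing steps, Hough [2026] proves the convergence conjectured by Hammond [1984], and Harks [2026a, 2026b] obtains rates on polytopes with constants that depend on the instance.

The closest result to ours is that of Gidel, Jebara and Lacoste-Julien [2017], who take steps proportional to the gap in strongly convex-concave saddle point problems. They require the relative coupling of the two players to be at most of order $\delta/D$. Here $D$ is the diameter of the ground set, and $\delta$ is the distance from the solution to the boundary or, for a method with away steps, the pyramidal width. This ratio can be arbitrarily small even in the plane. We know of no earlier positive asymmetry bound that makes the full-step method converge on all ground sets of a given dimension.

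This paper establishes such a bound and shows that it must decrease polynomially with the dimension. Section 2 states the method and gives a first example of cycling. Section 3 contains the convergence theorems. They rest on an estimate for the circulation of $f$ along the iterates, which is proved in Section 4. Section 5 constructs a stable cycle with asymmetry $O(1/n)$.

We end this section with our assumptions and notation. The set $C\subseteq R^n$ is compact and convex, with diameter $D>0$. The map $f$ is continuously differentiable near $C$, and there are constants $\mu>0$, $\kappa\ge1$ and $\alpha>0$ such that, for all $x\in C$ and $u\in R^n$,

$$\langle\nabla f(x)u,u\rangle\ge\mu\|u\|^2,\qquad \|\nabla f(x)\|\le\kappa\mu,\qquad \|\nabla f(x)-\nabla f(x)^T\|\le2\alpha\mu. \tag{2}$$

Thus (1) has a unique solution $x^*$. Norms are Euclidean, and we scale $f$ so that $\mu=1$.

The method is invariant under the substitution $x\to G^{1/2}x$, $f\to G^{-1/2}f$ for symmetric positive definite $G$, so (2) may be checked in any such coordinates. For an affine map with positive definite matrix $M$, the choice $G=\hat M:=\frac12(M+M^T)$ gives asymmetry

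$$\alpha(M):=\tfrac12\|\hat M^{-1/2}(M-M^T)\hat M^{-1/2}\|$$

and condition number $\kappa=(1+\alpha(M)^2)^{1/2}$.

We write $X\lesssim Y$ if $X\le(2\kappa)^cY$ for an absolute constant $c$. Logarithms are natural unless a base is shown.

## 2. BACKGROUND AND MOTIVATION

The gap function $g(x):=\max_{v\in C}\langle f(x),x-v\rangle$ is nonnegative on $C$ and vanishes only at $x^*$.

**Generalized Frank-Wolfe Method**

Step 0: Choose $x_0\in C$ and put $k=0$.

Step 1: *Direction.* If $g(x_k)=0$, stop. Otherwise let $v_k$ be any minimizer of $\langle f(x_k),v\rangle$ over $C$.

Step 2: *Full step.* Let $w_k$ be the zero in $(0,1]$ of the increasing function
$$\varphi_k(w):=\langle f(x_k+w(v_k-x_k)),v_k-x_k\rangle,$$
or $w_k=1$ if there is none. Put $x_{k+1}=x_k+w_k(v_k-x_k)$, increase $k$ by one, and return to Step 1. □

If the method stops, we regard all later iterates as equal to $x^*$. The following example shows that no fixed bound on the asymmetry ensures convergence.

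**Example 1**

Let $n=2h+1$ be large and let $C$ be the unit simplex in $R^n$. Index the coordinates by $0,\dots,n-1$ modulo $n$, and define

$$(Kx)(i)=\sum_{j=1}^h\frac{x(i+j)-x(i-j)}{j}.$$

The matrix $K$ is circulant and skew-symmetric. The classical bound $|\sum_{j\le h}\sin(jt)/j|<2$ gives $\|K\|\le4$. We take $f(x)=Mx$ with $M=I+\beta K$, so that $x^*=\mathbf 1/n$.

Let $w=n^{-3}$, and let $p\in C$ have coordinates proportional to $(1-w)^{-i}$. In each coordinate,

$$p=x^*+wz+O(wn^{-2}),\qquad z(i):=(i-h)/n.$$

Direct calculation gives

$$(Kz)(i)=\frac{2h}{n}-\sum_{\min\{i,\,n-1-i\}<j\le h}\frac1j .$$

This is smallest at $i=0$ and $i=n-1$, where it equals $-\log n+O(1)$. Choose $\beta$ so that $(Mp)(n-1)=\|p\|^2$. Since $\|p\|^2=1/n+O(wn^{-2})$, we have $\beta\sim1/(2\log n)$. For $i\ge1$,

$$(Mp)(i)-(Mp)(0)\ge w\,(i/n-O(n^{-2}))>0.$$

Hence Step 1 at $p$ selects the vertex $e_0$. The point $p'=(1-w)p+we_0$ is the cyclic shift of $p$, and

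$$\langle Mp',e_0-p'\rangle=(Mp)(n-1)-\|p\|^2=0.$$

Thus $p'$ is the next iterate, and the method cycles through the $n$ shifts of $p$. Here $M^2$ is positive definite, and

$$\alpha(M)\le\frac3{\log n},\qquad \|x_k-x^*\|^2\ge\frac{n^{-6}}9\ge\frac19e^{-18/\alpha(M)}\quad\text{for all }k. \tag{3}$$

Adding $\mathbf 1\mathbf 1^T$ to $M$ makes its entries positive without changing the iterates. The example is then a traffic equilibrium problem on $n$ parallel arcs. □

## 3. CONVERGENCE OF THE GENERALIZED FRANK-WOLFE METHOD

### 3.1 Convergence on an Arbitrary Ground Set

Write $y_k=f(x_k)$, $g_k=g(x_k)$ and $\Delta_k=x_{k+1}-x_k$. Define

$$\omega(x,x'):=\int_0^1\langle f(x+t(x'-x)),x'-x\rangle\,dt,\qquad \Phi_k:=\omega(x^*,x_k).$$

If $f=\nabla F$, then $\Phi_k=F(x_k)-F(x^*)$. In general, (1) and (2) give

$$\tfrac12\|x_k-x^*\|^2\le\Phi_k\le\langle y_k,x_k-x^*\rangle\le g_k. \tag{4}$$

Green's theorem on a triangle gives

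$$|\omega(x,x')+\omega(x',x'')-\omega(x,x'')|\le\alpha\|x'-x\|\,\|x''-x'\|. \tag{5}$$

**Lemma 1**

For every step $k$ and every index $j$:

(a) $\|\Delta_k\|^2\le w_kg_k$ and $w_k\ge\min\{1,g_k/(\kappa D^2)\}$;

(b) $\omega(x_k,x_{k+1})\le-w_kg_k/(2\kappa)$;

(c) $\langle y_k-y_j,\Delta_k\rangle\le w_kg_j$.

**Proof**

Let $\nu=\|v_k-x_k\|^2$. We have $\varphi_k(0)=-g_k$, $\nu\le\varphi_k'\le\kappa\nu$, and $\varphi_k\le0$ on $[0,w_k]$. This gives (a), and also

$$\omega(x_k,x_{k+1})=\int_0^{w_k}\varphi_k\le\int_0^{w_k/\kappa}(-g_k+\kappa\nu t)\,dt\le-\frac{w_kg_k}{2\kappa}.$$

By monotonicity,

$$\langle y_j,x_k-v_k\rangle\le\langle y_j,x_j-v_k\rangle+\langle y_k,x_k-x_j\rangle\le g_j+g_k.$$

Adding $\langle y_k,v_k-x_k\rangle=-g_k$ and multiplying by $w_k$ proves (c). □

An *interval* $I=[a,b]$ is a set of consecutive iteration indices. Its *steps* are $a,\dots,b-1$, and $\sum_I$ denotes a sum over them. Intervals are *nonoverlapping* if they have no common step. Give step $k$ the *cost* $q_k:=16\kappa w_kg_k>0$, and define

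$$Q(I)=\sum\nolimits_Iq_k,\qquad d(I)=\max_{i,j\in I}\|x_i-x_j\|,\qquad s(I)=\big(d(I)^2+Q(I)\big)^{1/2}.$$

We call $s(I)$ the *size* of $I$. We also write $s(a,b)$ for $s([a,b])$, and similarly for other functions of intervals. The *circulation* is

$$A(a,b):=\sum\nolimits_{[a,b]}\omega(x_k,x_{k+1})-\omega(x_a,x_b).$$

It vanishes for gradient maps. Finally, for an interval $P$ with at least one step, let

$$H(P):=\min\Big\{n^3\log2n,\ \log\frac{2\sum_Pw_k}{\min_Pw_k}\Big\}.$$

Note that $H\ge\log2$ and that $H$ is nondecreasing under inclusion. The next estimate is proved in Section 4.

**Proposition 1**

If $|A(I)|\le s(I)^2/32$ for all $I\subseteq P$, then $|A(P)|\lesssim\alpha H(P)\,s(P)^2$.

**Lemma 2**

There is an absolute constant $c_0$ such that, if $\alpha H(P)\le(2\kappa)^{-c_0}$, then

$$\Phi_b+\frac1{4\kappa}\sum\nolimits_{[a,b]}w_kg_k\le2\Phi_a\qquad\text{for all }[a,b]\subseteq P. \tag{6}$$

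**Proof**

Let $\eta=1/(64\kappa^2)$. Choose $c_0$ so that $\alpha\le\eta$ and the coefficient of $s(P)^2$ in Proposition 1 is at most $\eta$.

We first show by induction on length that $|A(I)|\le\eta s(I)^2$ for all $I\subseteq P$. The circulation of a single step is zero. For a longer interval $I=[a,b]$, inequality (5) gives

$$|A(a,b)|\le|A(a,b-1)|+\alpha d(I)^2\le2\eta s(I)^2\le s(I)^2/32.$$

Proposition 1 therefore applies to $I$, and gives $|A(I)|\le\eta s(I)^2$.

Now let $\bar\Phi$ be the maximum of $\Phi_k$ on $[a,b]$. By (4), $d(a,b)^2\le8\bar\Phi$ and $\|x_a-x^*\|\,d(a,b)\le4\bar\Phi$. Lemma 1(b) says that $\omega(x_k,x_{k+1})\le-2\eta q_k$. Hence, for $i\in[a,b]$, inequality (5) gives

$$\Phi_i-\Phi_a\le-2\eta Q(a,i)+\eta s(a,i)^2+4\alpha\bar\Phi\le-\eta Q(a,i)+12\eta\bar\Phi.$$

Since $12\eta<1/2$, it follows that $\bar\Phi\le2\Phi_a$. The case $i=b$ then gives (6). □

From now on $\varepsilon:=(2\kappa)^{-c}$, where $c$ is a sufficiently large absolute integer.

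**Theorem 1**

Let $C\subseteq R^n$ be compact and convex, and let $f$ satisfy (2) with

$$\alpha\le\frac{\varepsilon}{n^3\log2n}. \tag{7}$$

Then, for every starting point and every choice of minimizers in Step 1,

$$\|x_k-x^*\|^2\le\frac{2^{11}\kappa^2D^2}{k}\qquad\text{for all }k\ge1.$$

**Proof**

By Lemma 2, (6) holds on every interval. If $w_0<1$, then $g_0\le\kappa D^2$ by Lemma 1(a). If $w_0=1$, then $x_1=v_0$, and

$$g_1\le\max_{v\in C}\langle y_1-y_0,v_0-v\rangle\le\kappa D^2.$$

In either case (4) and (6) give $\Phi_1\le2\kappa D^2$, and so $\Phi_k\le4\kappa D^2$ for $k\ge1$. Lemma 1(a) and (4) now give $w_kg_k\ge\Phi_k^2/(4\kappa D^2)$ for $k\ge1$.

Let $b\ge2$ and $a=\lfloor b/2\rfloor$. By (6), $\Phi_k\ge\Phi_b/2$ for $k\le b$. A second use of (6) gives

$$\Phi_b^2\le\frac{128\kappa^2D^2\,\Phi_a}{b-a}.$$

Since $a(b-a)\ge b^2/8$, induction yields $\Phi_b\le2^{10}\kappa^2D^2/b$. The theorem follows from (4). □

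This is the order of the classical bound for symmetric problems. For affine maps we can use the $\hat M$ norm, in which $\kappa\le\sqrt2$ whenever $\alpha(M)\le1$.

**Corollary 1**

There is an absolute constant $\varepsilon_0>0$ with the following property. If $f$ is affine with positive definite matrix $M$ and $\alpha(M)\le\varepsilon_0/(n^3\log2n)$, then the method converges on every compact convex subset of $R^n$.

### 3.2 Conditions That Do Not Involve the Dimension

**Theorem 2**

Let $C$ be compact and convex, and let $f$ satisfy (2).

(a) For all $k\ge1$,
$$\|x_k-x^*\|^2\le2^{12}\kappa^2D^2\max\{1/k,\ e^{-\varepsilon/\alpha}\}.$$

(b) Suppose that $x^*$ lies at distance $\delta>0$ from the relative boundary of $C$, and let $\chi=D/\delta$. If $\alpha\le\varepsilon/\log\chi$, or if (7) holds, then
$$\|x_k-x^*\|^2\le4\kappa\,2^{-k/(8\kappa^3\chi^2)}\|x_0-x^*\|^2.$$

**Proof**

(a) Let $T=\min\{k,\lfloor e^{\varepsilon/\alpha}\rfloor\}$. It suffices to show that $\|x_k-x^*\|^2\le2^{11}\kappa^2D^2/T$. This is trivial if $T=1$, so let $T\ge2$. By restarting at $x_{k-T}$, we may assume that $k=T$.

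Consider an interval in $[0,T]$ whose steps all have $g_i>D^2/T$. There $w_i\ge1/(\kappa T)$, so

$$H\le\log(2\kappa T^2)\lesssim\log T\le\varepsilon/\alpha.$$

Lemma 2 thus applies to this interval. It also applies to any single step, for which $H=\log2$.

If all steps of $[0,T]$ have $g_i>D^2/T$, the proof of Theorem 1 gives the result. Otherwise let $a$ be the last step with $g_a\le D^2/T$. Then $\Phi_T\le2\Phi_{a+1}\le4\Phi_a\le4D^2/T$.

(b) Restrict the problem to the affine hull of $C$, projecting $f$ accordingly. Then $f(x^*)=0$ and $\chi\ge2$. With $r_k=\|x_k-x^*\|$, we have $r_k^2/2\le\Phi_k\le\kappa r_k^2/2$.

Testing the gap with $v=x^*-\delta y_k/\|y_k\|$ gives $g_k\ge\delta\|y_k\|\ge\delta r_k$. In particular $\|v_k-x_k\|\ge\delta$. By Lemma 1(a),

$$\frac{\delta r_k}{\kappa D^2}\le w_k\le\frac{\|y_k\|}{\|v_k-x_k\|}\le\frac{\kappa r_k}{\delta}.$$

Fix $a$ with $\Phi_a>0$. Let $b$ be the first later index with $\Phi_b\notin(\Phi_a/2,2\Phi_a]$, or $a+\lceil9\kappa^3\chi^2\rceil$ if that comes sooner. The steplengths on $[a,b]$ differ by a factor of at most $2\kappa^{5/2}\chi^2$. Hence $H(a,b)\lesssim\log\chi$, and (6) holds under either hypothesis.

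Each step of $[a,b]$ has $w_kg_k\ge\Phi_a/(\kappa^2\chi^2)$. So (6) gives $b-a\le8\kappa^3\chi^2$ and $\Phi_b\le2\Phi_a$, and the definition of $b$ forces $\Phi_b\le\Phi_a/2$. Repeating this argument gives $\Phi_k\le4\cdot2^{-k/(8\kappa^3\chi^2)}\Phi_0$. □

In Example 1 we have $\kappa\le\sqrt2$, $D=\sqrt2$ and $\chi\le\sqrt2\,n$. By (3), neither the order $1/\alpha$ of the exponent in (a) nor the order $1/\log\chi$ of the threshold in (b) can be improved.

### 3.3 Unconstrained Problems

Condition (7) also covers steepest descent with respect to any norm. This includes any constant symmetric positive definite scaling of the direction, as well as greedy coordinate relaxation.

**Corollary 2**

Let $f$ satisfy (2) on $R^n$, assume (7), and let $S$ be the unit ball of any norm. Let $v_k$ minimize $\langle f(x_k),v\rangle$ over $S$, and choose $x_{k+1}=x_k+w_kv_k$ so that $\langle f(x_{k+1}),v_k\rangle=0$, stopping if $f(x_k)=0$. Then $x_k$ converges to the zero of $f$.

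**Proof**

Put $g_k=-\langle y_k,v_k\rangle$, the dual norm of $y_k$. The first inequality of Lemma 1(a), and Lemma 1(b), hold as before. Also $\langle y_k-y_j,\Delta_k\rangle\le w_k(g_j-g_k)$, so Lemma 1(c) holds. Proposition 1 and Lemma 2 use no other properties of the steps. Hence $\sum\|\Delta_k\|^2<\infty$, and $g_k=\langle y_{k+1}-y_k,v_k\rangle\to0$. □

## 4. BOUNDING THE CIRCULATION

In this section we prove Proposition 1. Fix an interval $P$ that satisfies its hypothesis.

Lemma 1(c) says, roughly, that a step cannot move far away from any iterate with a smaller gap. Gradient curves of convex functions have an exact property of this kind. Their length is bounded by their diameter times a function of the dimension (Manselli and Pucci [1991], Daniilidis et al. [2015]). Our iterates can zigzag and their gaps can increase, so we estimate sums of squared displacements instead of length.

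### 4.1 Admissible Data

We will need to project the iterates and enlarge the costs. For arbitrary data $(x_k,y_k,g_k,q_k)$ on an interval, with $q_k>0$, define $\Delta_k$, $Q$, $d$ and $s$ as before, and put

$$\ell(a,b):=\sum\nolimits_{[a,b]}\langle y_k-y_a,\Delta_k\rangle.$$

Call the data *admissible* if, throughout the interval:

(A1) $\langle y_k-y_j,\Delta_k\rangle\le q_k$ whenever $g_j\le g_k$;

(A2) $\|y_b-y_a\|\le\kappa s(a,b)$;

(A3) $\ell(a,b)\ge\frac12\|x_b-x_a\|^2-\frac1{16}s(a,b)^2$.

The original data on $P$ are admissible. Property (A1) follows from Lemma 1(c), and (A2) from (2). For (A3), inequalities (2) and Lemma 1(a) give

$$\langle y_k,\Delta_k\rangle\ge\omega(x_k,x_{k+1})-\frac{q_k}{32},\qquad \omega(x_a,x_b)-\langle y_a,x_b-x_a\rangle\ge\tfrac12\|x_b-x_a\|^2.$$

Sum the first inequality, and then use the second together with $|A(a,b)|\le s(a,b)^2/32$.

**Lemma 3**

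For admissible data, let $I=[a,b]$, and let $j$ satisfy $g_j\le g_k$ for every step $k$ of $I$. Put $\rho=\|y_a-y_j\|$. Then:

(a) $s(I)\le16\rho+5Q(I)^{1/2}$;

(b) $\sum_I|\langle y_k-y_j,\Delta_k\rangle|\le3s(I)^2+\rho\,d(I)$. If $j\in I$, this is at most $4\kappa s(I)^2$.

**Proof**

We omit the argument $I$. Choose $i\in I$ with $\|x_i-x_a\|\ge d/2$. By (A3) and (A1),

$$d^2/8-s^2/16\le\ell(a,i)\le Q+\rho d.$$

Thus $s^2\le18Q+16\rho s$, which gives (a).

For (b), each $t_k=\langle y_k-y_j,\Delta_k\rangle$ is at most $q_k$, so $|t_k|\le2q_k-t_k$. By (A3), $\sum_It_k\ge-s^2/16-\rho d$. The last assertion follows from (A2). □

**Lemma 4**

Suppose that the data are admissible on $I$. Let $t=s(I)$, and let $e$ be a unit vector. Project all $x_k$ and $y_k$ orthogonally onto $e^\perp$, and replace $q_k$ by

$$q_k+17\kappa t\,|\langle e,\Delta_k\rangle|.$$

Then the new data are admissible on $I$, and no subinterval decreases in size.

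**Proof**

For $J\subseteq I$, let $V=\sum_J|\langle e,\Delta_k\rangle|$. The $e$-component of any displacement within $J$ is at most $\min\{t,V\}$. Hence $d(J)^2$ decreases by at most $tV$, and $s(J)^2$ increases by at least $16\kappa tV$. This preserves (A2).

By (A2), each product $\langle y_k-y_j,\Delta_k\rangle$ changes by at most $\kappa t|\langle e,\Delta_k\rangle|$. The added cost covers this change in (A1), and the increase of $s(J)^2$ covers it in (A3). □

### 4.2 Displacements at a Single Scale

For the original data, let $N_I(r)$ be the largest number of nonoverlapping subintervals $J\subseteq I$ with $d(J)>r$. By shrinking these subintervals, we may always assume that each $J=[a,b]$ has $\|x_b-x_a\|>r$.

The next proof uses the log-determinant argument familiar from linear bandits (see Russo and Van Roy [2013]), adapted here to a nested family of windows.

**Lemma 5**

For all $I\subseteq P$ and $r>0$, we have $N_I(r)\lesssim n\,s(I)^2/r^2$.

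**Proof**

Take a family of subintervals as above. Discard those of cost greater than $(r/100)^2$. There are at most $10^4s(I)^2/r^2$ of these. Let $N$ be the number that remain.

In a remaining interval $[a,b]$, each step has length at most $r/100$. Let $h$ be its first index with $\|x_h-x_a\|\ge r/2$. Let $j$ minimize $g_k$ on $[a,h]$, and let $j'$ minimize $g_k$ on $[j,b]$. By Lemma 3(a), both $\|x_h-x_j\|$ and $\|x_b-x_{j'}\|$ are at most $r/20$. Hence

$$\|x_j-x_a\|\ge r/3,\qquad L_j:=\|x_{j'}-x_j\|\ge r/3.$$

Call $j$ *marked*, and put

$$u_j=(x_{j'}-x_j)/L_j,\qquad z_j=(y_{j'}-y_j)/L_j.$$

By (2), $\langle z_j,u_j\rangle\ge1$ and $\|z_j\|\le\kappa$.

Add an artificial step of cost $s(I)^2$ just before $I$. For marked $j$, let $j^-$ be the last earlier index of $I$ with $g_{j^-}<g_j$, or the artificial step if there is none. Define the *window* $W_j=\{j^-,\dots,j-1\}$, and let $m_j$ be its total cost. The interval $J=[j^-+1,j]$ contains $[a,j]$, and $g_k\ge g_j\ge g_{j'}$ on $J$. Lemma 3(a), or the definition of the artificial cost, gives

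$$r^2/9\le d(J)^2\le s(J)^2\le25m_j. \tag{8}$$

Suppose that $i<j$ are marked and that their windows meet. Then $i\in J$, so $g_i\ge g_j$ and $i^-\ge j^-$. Thus $W_i\subsetneq W_j$, and also $[i,i']\subseteq J$. In particular, any two windows are nested or disjoint.

Apply Lemma 3(b) on $J$, once with $j$ and once with $j'$. This gives

$$\sum\nolimits_J|\langle y_{j'}-y_j,\Delta_k\rangle|\le6s(J)^2+\kappa d(J)\big(2d(J)+L_j\big).$$

The intervals $[i,i']$ are nonoverlapping, so (8) implies

$$\sum_{W_i\subsetneq W_j}|\langle z_j,u_i\rangle|\lesssim m_j/r^2.$$

Put $\Sigma_j=\sum_{W_i\subsetneq W_j}u_iu_i^T$. Since $|\langle z_j,u_i\rangle|\le\kappa$, there is a constant $\Gamma\lesssim1$ such that $\lambda_j:=\Gamma m_j/r^2$ satisfies

$$\lambda_j\ge1,\qquad z_j^T\Sigma_jz_j\le\lambda_j.$$

For positive semidefinite $\Sigma$ and $\lambda>0$, let

$$\Psi(\Sigma,\lambda)=\lambda\log\det(\mathrm{Id}+\kappa^2\Sigma/\lambda).$$

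This function is jointly concave and positively homogeneous, hence superadditive. It is also nondecreasing in $\lambda$.

The matrix $G=\lambda_j\kappa^{-2}\mathrm{Id}+\Sigma_j$ satisfies $z_j^TGz_j\le2\lambda_j$. By Cauchy's inequality, $u_j^TG^{-1}u_j\ge1/(2\lambda_j)$. Therefore

$$\Psi(\Sigma_j+u_ju_j^T,\lambda_j)-\Psi(\Sigma_j,\lambda_j)\ge\lambda_j\log\Big(1+\frac1{2\lambda_j}\Big)\ge\frac13.$$

The maximal windows properly contained in $W_j$ are disjoint, so their values $\lambda_i$ sum to at most $\lambda_j$. Induction on inclusion now gives

$$\Psi(\Sigma_j+u_ju_j^T,\lambda_j)\ge\tfrac13\,\#\{i:W_i\subseteq W_j\}.$$

Add these inequalities over all maximal windows, and let $\lambda=2\Gamma s(I)^2/r^2$. Using the arithmetic-geometric mean inequality and $\log(1+t)\le\sqrt t$, we obtain

$$\frac N3\le\Psi\Big(\sum_ju_ju_j^T,\lambda\Big)\le n\lambda\log\Big(1+\frac{\kappa^2N}{n\lambda}\Big)\le\kappa\sqrt{n\lambda N}.$$

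Thus $N\le9\kappa^2n\lambda$. □

### 4.3 Summing over All Scales

Put $B:=\int_0^\infty rN_P(r)\,dr$, which is finite. Any nonoverlapping subintervals $J$ of $P$ satisfy

$$\sum_Jd(J)^2=\int_0^\infty2r\,\#\{J:d(J)>r\}\,dr\le2B. \tag{9}$$

Lemma 5 bounds the contribution of each dyadic scale to $B$, but the number of scales is not bounded. We overcome this by removing one dimension each time we pass to a much smaller scale.

**Lemma 6**

$B\lesssim n^3\log(2n)\,s(P)^2$.

**Proof**

Let $0<\theta\le1/(3\kappa)$. We choose $\theta$ at the end, and no implied constant depends on it.

*(i) A tree of intervals.* Each node $U$ of the tree is a subinterval of $P$, together with an orthogonal projection $\Pi_U$ and costs for which the projected data are admissible. We write $Q_U,d_U,s_U$ for the corresponding quantities. They will satisfy $d_U\le d$ and $s_U\ge s$. The root is $P$ with the original data.

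Given a node $U$, let $j$ minimize $g_k$ on $U$, and put $\rho_k=\|\Pi_U(y_k-y_j)\|$.

Divide $U$ from left to right into *runs*. A run that starts at $a$ ends at the first $b>a$ with $\rho_b^2\le Q_U(a,b)$, or at the end of $U$ if there is no such $b$. For a run $R=[a,b]$, put $\sigma(R)=\rho_a+Q_U(R)^{1/2}$. By Lemma 3(a) and (A2),

$$s(R)\le s_U(R)\le16\sigma(R),\qquad \rho_k\le17\kappa\sigma(R)\quad\text{for }k\in R. \tag{10}$$

Divide each run from left to right into *pieces*. The piece that starts at $h$ is the longest interval $[h,h']$ in the run with $h'>h$ and $s_U(h,h')\le\theta\rho_h$. Such a piece is a *child* of $U$. If no such interval exists, the piece is $[h,h+1]$, and it is not a child. The endpoints of the pieces are the *cuts* of the run, and a cut $h$ has *weight* $\rho_h$.

On a child $U'=[h,h']$ we have $\rho_h>0$ and, by (A2),

$$\tfrac23\rho_h\le\rho_k\le\tfrac43\rho_h. \tag{11}$$

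Let $j'$ minimize $g_k$ on $U'$, and define

$$e(U')=\frac{\Pi_U(y_{j'}-y_j)}{\rho_{j'}},\qquad t(U')=s_U(U'),\qquad V(U')=\sum\nolimits_{U'}|\langle e(U'),\Delta_k\rangle|.$$

Obtain the data of $U'$ by restricting those of $U$ and applying Lemma 4 with the vector $e(U')$.

The vectors removed along a branch are orthonormal. After $n$ generations the projection is zero, so there are no further children. Nodes of the same generation are nonoverlapping. Let

$$Z:=\sum t(U')V(U'),$$

where the sum is over all nodes other than the root. The total cost added anywhere in the tree is $17\kappa Z$.

*(ii) The added cost.* For a child $U'=[h,h']$ of $U$, abbreviate $t(U')$ and $V(U')$ to $t$ and $V$, and let

$$X(U')=\sum\nolimits_{U'}|\langle\Pi_U(y_k-y_j),\Delta_k\rangle|.$$

Write $y_{j'}-y_j=(y_k-y_j)-(y_k-y_{j'})$. By (11) and Lemma 3(b), applied to the data of $U$,

$$\tfrac23\rho_hV\le X(U')+4\kappa t^2. \tag{12}$$

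Lemma 3(b) also gives $X(U')\le3t^2+\rho_ht$. Since $t\le\theta\rho_h$, it follows that

$$V\lesssim t. \tag{13}$$

Applied on the whole of $U$, Lemma 3(b) gives $\sum_{U'}X(U')\le4\kappa s_U(U)^2$. Multiplying (12) by $\theta$ and summing over the children of $U$, we get

$$\sum_{U'}t(U')V(U')\lesssim\theta\Big(s_U(U)^2+\sum_{U'}s_U(U')^2\Big).$$

Sum this over the nodes $U$ of one generation. By (9), each of the two terms in parentheses has total at most $Q(P)+17\kappa Z+2B$. Summing over generations gives

$$Z\lesssim\theta n\,\big(s(P)^2+Z+B\big). \tag{14}$$

*(iii) The weights of the cuts.* Fix a run $R=[a,b]$ of $U$ and a number $\tau>0$. Let $h_1<\dots<h_m<b$ be its cuts, other than $b$, with weights in $(\tau,2\tau]$. The run has not ended at $h_m$, so $Q_U(a,h_m)\le4\tau^2$. By Lemma 3(a),

$$s(h_1,h_m)\le s_U(h_1,h_m)\le42\tau.$$

By the definition of the pieces, $s_U(h_i,h_{i+2})>\theta\tau$. Each of the nonoverlapping intervals $[h_1,h_3],[h_3,h_5],\dots$ therefore has either $Q_U>\theta^2\tau^2/2$ or $d>\theta\tau/\sqrt2$. Additivity of costs and Lemma 5 give $m\lesssim n/\theta^2$. Summing over dyadic $\tau$ and using (10), we find that the total weight of the cuts of $R$ is $\lesssim n\theta^{-2}\sigma(R)$.

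Next let $R'$ be the first run of a child $U'=[h,h']$ in $R$. By (A2) and (13), $\sigma(R')\lesssim t(U')\le\rho_h$. Consequently there is a number $\Lambda$ with $2\le\Lambda\lesssim n/\theta^2$ such that, for every run $R$,

$$\sum_{\text{cuts }h\text{ of }R}\rho_h\le\Lambda\sigma(R),\qquad \sum_{R'}\sigma(R')\le\Lambda\sigma(R). \tag{15}$$

*(iv) Sources.* Call a run a *source* unless it is the first run of a node other than the root. The *family* of a source $R$ consists of $R$, the first runs of the children in $R$, the first runs of the children in those runs, and so on. Each run belongs to exactly one family.

By (15), the cuts in the family of $R$ have total weight at most $\Lambda^{n+2}\sigma(R)$. They all lie in $R$, and each has weight at most $17\kappa\sigma(R)$. For cuts of $R$ itself this is (10). Any other cut belongs to a node contained in $R$, so its weight is at most $\kappa d(R)$.

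If a run $R$ follows a run $R^-$ in the same node $U$, the rule that ended $R^-$ gives $\sigma(R)^2\le2Q_U(R^-)+2Q_U(R)$. The first run of the root has $\sigma\lesssim s(P)$. Summing by generations, we obtain

$$\sum_{\text{sources }R}\sigma(R)^2\lesssim n\,\big(s(P)^2+Z\big). \tag{16}$$

*(v) Counting displacements.* Fix $r$, and take $N_P(r)$ nonoverlapping intervals $J=[a,b]$ whose displacements $\xi=x_b-x_a$ have norm greater than $r$. We count two kinds of intervals separately.

An interval is of the first kind if it contains a cut of weight greater than $r/8$. Consider those that contain such a cut from the family of a given source $R$, and write $\sigma=\sigma(R)$. There are none unless $r\le136\kappa\sigma$. Each cut lies in at most two of the intervals, so there are at most $16\Lambda^{n+2}\sigma/r$ of them. All but two are contained in $R$, so by Lemma 5 and (10) their number is also $\lesssim n\sigma^2/r^2$.

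Use the first of these bounds for $r\le\sigma\Lambda^{-n-2}$, and the second for larger $r$. The contribution of this family to $B$ is then

$$\lesssim n^2\log(n/\theta)\,\sigma(R)^2. \tag{17}$$

Now let $J$ contain no cut of weight greater than $r/8$. Let $U$ be the deepest node containing $J$. An endpoint of $J$ is either a cut of a run of $U$, or is interior to a child of $U$. In the second case $J$ is not contained in that child, so it contains one of the child's endpoints. In both cases (11) shows that $\rho_a,\rho_b\le r/4$. Hence, by (2),

$$\|\xi\|^2\le\langle y_b-y_a,\xi\rangle\le\frac r2\|\xi\|+\kappa\|\xi\|\,\|\xi-\Pi_U\xi\|.$$

Thus $\|\xi-\Pi_U\xi\|>r/(2\kappa)$. Some node $U'\supseteq J$, other than the root, therefore satisfies

$$|\langle e(U'),\xi\rangle|>\frac r{2\kappa\sqrt n}.$$

For a given $U'$, this happens for at most $2\kappa\sqrt n\,V(U')/r$ intervals, and only if $r<2\kappa\sqrt n\,t(U')$. Intervals of the second kind thus contribute at most $4\kappa^2nZ$ to $B$.

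Together with (16) and (17), this gives

$$B\lesssim n^3\log(n/\theta)\,\big(s(P)^2+Z\big). \tag{18}$$

*(vi) The choice of $\theta$.* Substituting (18) into (14), we obtain

$$Z\lesssim\theta n^4\log(n/\theta)\,\big(s(P)^2+Z\big).$$

Take $\theta=(2\kappa n)^{-c_1}$ with a sufficiently large absolute constant $c_1$. Then $Z\le\frac12(s(P)^2+Z)$, so $Z\le s(P)^2$. Since $\log(n/\theta)\lesssim\log2n$, the lemma follows from (18). □

### 4.4 Proof of Proposition 1

We prove a bound for each of the two terms in the definition of $H(P)$. Write $P=[a,b]$.

For the first, we use the point-removal argument of Young [1936]. Let $r_i=\inf\{r>0:N_P(r)<i\}$, so that $B=\frac12\sum_ir_i^2$. Start with the polygon through $x_a,\dots,x_b$, and delete its interior vertices one at a time.

When $m\ge2$ edges remain, form $\lfloor m/2\rfloor$ disjoint pairs of consecutive edges. One pair spans an interval of diameter at most $r_{\lfloor m/2\rfloor}$. By (5), deleting its middle vertex changes the line integral of $f$ by at most $\alpha r_{\lfloor m/2\rfloor}^2$. Hence Lemma 6 gives

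$$|A(P)|\le4\alpha B\lesssim\alpha n^3\log(2n)\,s(P)^2.$$

For the second, let $\tau=\sum_Pw_k$ and $\underline w=\min_Pw_k$. Tile $[0,\tau)$ by consecutive half-open segments of lengths $w_a,\dots,w_{b-1}$, and let $k(t)$ be the step whose segment contains $t$.

Suppose that $i=k(t)$ and $i'=k(t+h)$, where $h>0$. The steps strictly between $i$ and $i'$ have total steplength at most $h$. Lemma 1(c) therefore gives $\ell(i,j)\le hg_i$ for all $j\in[i,i']$. Choosing $j$ with $\|x_j-x_i\|\ge d(i,i')/2$ and applying (A3), we get

$$d(i,i')^2\le16hg_i+Q(i,i'). \tag{19}$$

Let $L=\lceil\log_2(\tau/\underline w)\rceil$ and $h_l=2^l\underline w$. Choose $\zeta$ uniformly at random in $[0,h_L)$. For $0\le l\le L$, let $\pi_l$ be the polygon from $x_a$ to $x_b$ through the points $x_{k(t)}$ with $t\in(\zeta+h_l\mathbb Z)\cap[0,\tau)$. Let $\pi_{L+1}$ be the chord from $x_a$ to $x_b$.

Apart from repeated vertices, $\pi_0$ is the polygon of all the iterates. By (19), the expected sum of the squared edge lengths of $\pi_l$ is at most

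$$2d(P)^2+16\sum\nolimits_Pw_kg_k+Q(P)\le2s(P)^2.$$

The polygon $\pi_{l+1}$ arises from $\pi_l$ by deleting nonadjacent vertices. By (5), this changes the line integral by at most $\alpha s(P)^2$ in expectation. Thus $|A(P)|\le\alpha(L+1)s(P)^2$, and $L+1\lesssim\log(2\tau/\underline w)$. □

## 5. CYCLING FOR NEARLY SYMMETRIC MAPS

The asymmetry in Example 1 is of order $1/\log n$. On a badly shaped polytope, far less is enough. The construction below passes through a chain of quarter turns in successive coordinate planes, a device used by Hundal [2004] for alternating projections. Here the asymmetry makes the radius grow slightly at each turn, and the accumulated growth lets the path return to its start.

**Theorem 3**

For every $n\ge19$ there are a polytope $C\subseteq R^n$ and a matrix $M$, with $M$ and $M^2$ positive definite and $\alpha(M)\le13/n$, such that the method applied to $f(x)=Mx$ has a nonconstant cycle. Every linear program along the cycle has a unique solution. A relatively open set of starting points enters the cycle after finitely many steps. A cycle with these properties persists under all sufficiently small affine perturbations of $f$.

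**Proof**

Let $m=\lfloor(n-3)/2\rfloor\ge8$ and $\phi=\pi/(2m)$. We use the coordinate vectors $e_0,\dots,e_{2m+2}$, leaving one coordinate unused if $n$ is even. Let

$$M=I-2\sin\phi\sum_{i=2}^{2m+1}e_{i+1}e_i^T.$$

Since $\|M-I\|\le\pi/m<0.4$, we have $\|M^2-I\|<1$. So $M$ and $M^2$ are positive definite, and

$$\alpha(M)\le\frac{\pi}{m-\pi}\le\frac{13}{2m+4}\le\frac{13}n.$$

For $2\le i\le2m+1$ and $0\le l\le m+1$, define

$$u_{i,l}=\frac{\cos((l-1)\phi)\,e_i+\sin(l\phi)\,e_{i+1}}{\cos^{l+1}\phi}.$$

Then $u_{i,0}=e_i$ and $u_{i,m+1}=\gamma e_{i+1}$, where $\gamma=(\cos\phi)^{-m-1}$. Since $\cos\phi\le e^{-\phi^2/2}$,

$$\rho:=\gamma^{2m}\ge e^{\pi^2/4}>11.$$

Let $\beta$ be the positive root of $\beta(\beta-1)=\rho^2/4$, so that $\beta>6$. Let $p_0,\dots,p_T$ be the following nonnegative vectors, in order:

- $0.9e_0+2.05e_1,\quad e_0+2e_1,\quad e_0+e_1+e_2,\quad e_0+e_2$;
- for each $i=2,\dots,2m+1$, the points $e_0+\gamma^{i-2}u_{i,l}$ for $l=1,\dots,m+1$, which form the $i$th *turn*;
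- $\beta e_0+\frac\rho2e_{2m+2},\quad \beta e_0$.

Write $\xi_k=p_{k+1}-p_k$. We claim that

$$\langle Mp_j,\xi_k\rangle\ge0\quad\text{for }0\le k<j\le T,\qquad\text{with equality if }j=k+1. \tag{20}$$

The first three directions are positive multiples of $2e_0-e_1$, $e_2-e_1$ and $-e_1$. The matrix $M$ leaves coordinates $0$, $1$ and $2$ unchanged, so (20) holds for these directions by inspection.

Next, $u_{i,l+1}-u_{i,l}$ is a positive multiple of

$$-\sin((l-1)\phi)\,e_i+\cos(l\phi)\,e_{i+1}.$$

Coordinates $i$ and $i+1$ of $Mu_{i,h}$ form a positive multiple of $(\cos((h-1)\phi),\ \sin((h-2)\phi))$. The inner product of these two displayed vectors is

$$\cos\phi\,\sin((h-l-1)\phi).$$

It is zero for $h=l+1$ and nonnegative for $l<h\le m+1$. At every point $p_j$ after the $i$th turn, coordinate $i$ of $Mp_j$ is zero and coordinate $i+1$ is nonnegative. Since $\cos(l\phi)\ge0$ for $l\le m$, this proves (20) for the steps of the turns.

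The last turn ends at $e_0+\rho e_{2m+2}$. The two remaining directions are $(\beta-1)e_0-\frac\rho2e_{2m+2}$ and $-\frac\rho2e_{2m+2}$. The matrix $M$ fixes the last two points, so (20) follows from the choice of $\beta$. This proves the claim.

Now put $v_T=p_0$, and $v_k=p_k+t_k\xi_k$ for $k<T$, with numbers $t_k>1$ to be chosen. Let $C$ be the convex hull of $v_0,\dots,v_T$. It contains $p_0$ and, by induction, every $p_k$. For $k<j<T$, (20) gives

$$\langle Mp_j,v_j\rangle=\langle Mp_j,p_j\rangle-t_j\langle M\xi_j,\xi_j\rangle,\qquad \langle Mp_j,v_k\rangle\ge\langle Mp_j,p_k\rangle,$$

and the first relation also holds for $j=0$. The first quantity tends to $-\infty$ as $t_j$ grows, while the lower bound on the second does not depend on $t_k$. We can therefore choose $t_{T-1},t_{T-2},\dots,t_0$ in this order so that, for each $j<T$, $v_j$ is the unique minimizer of $\langle Mp_j,\cdot\rangle$ over $C$. By the equality in (20), the full step from $p_j$ ends at $p_{j+1}$.

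At $p_T=\beta e_0$, Step 1 minimizes coordinate $0$. This coordinate is $0.9$ at $v_T$ and at least $1$ at every other $v_k$. So Step 1 selects $v_T=p_0$. Moreover,

$$\langle Mp_0,p_0-p_T\rangle=5.0125-0.9\beta<0. \tag{21}$$

The steplength is therefore one, and the cycle closes.

All vertex choices are strict, inequality (21) is strict, and the full step toward a fixed vertex depends continuously on the point and the map. After a small change of the starting point or of the affine map, the method therefore selects the same vertices, and its step toward $v_T$ ends exactly at $p_0$. This proves the stability assertions. □

The matrix just constructed has unit diagonal, and its off-diagonal absolute row and column sums are below $\sqrt2-1$. It thus meets even the diagonal dominance condition of Hammond and Magnanti [1985, Theorem 2].

Let $\alpha_n$ be the supremum of the numbers $\alpha$ such that the method always converges, on all compact convex subsets of $R^n$, for positive definite affine maps with $\alpha(M)\le\alpha$. Corollary 1 and Theorem 3 give the following bounds.

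**Corollary 3**

For $n\ge19$,
$$\frac{\varepsilon_0}{n^3\log2n}\le\alpha_n\le\frac{13}n.$$

We have not determined the exact exponent of $n$, and we have made no attempt to optimize the constants.

## 6. CONCLUSION

For a uniformly monotone map, each full Frank-Wolfe step decreases the line integral of the map along the iterates. When the Jacobian is symmetric this integral does not depend on the path, and the method converges. When it is asymmetric, the iterates can recover the decrease by enclosing area. The asymmetry that the method tolerates is thus governed by how much area its iterates can enclose for a given amount of descent.

Section 4 bounds this ratio by a polynomial in the dimension and the condition number, whatever the shape of the ground set and the position of the solution. Section 5 shows that it can grow at least linearly with the dimension. The constrained method therefore differs from unconstrained steepest descent, for which positive definiteness of $M$ and $M^2$ suffices in every dimension.

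Theorem 2 also helps to explain why cycling is hard to observe for nearly symmetric maps. For a fixed condition number, every cycle lies within a distance of the solution that is exponentially small in $1/\alpha$, relative to the diameter of the ground set.

## REFERENCES

Daniilidis, A., G. David, E. Durand-Cartagena and A. Lemenant [2015]. "Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications," *Journal of Geometric Analysis* 25, 1211-1239.

Frank, M. and P. Wolfe [1956]. "An Algorithm for Quadratic Programming," *Naval Research Logistics Quarterly* 3, 95-110.

Gidel, G., T. Jebara and S. Lacoste-Julien [2017]. "Frank-Wolfe Algorithms for Saddle Point Problems," *Proceedings of AISTATS 2017*; arXiv:1610.07797.

Hammond, J. H. [1984]. "Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms," Ph.D. Thesis, M.I.T.

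Hammond, J. H. and T. L. Magnanti [1985]. "Generalized Descent Methods for Asymmetric Systems of Equations and Variational Inequalities," Working Paper OR 137-85, Operations Research Center, M.I.T.

Harks, T. [2026a]. "Polyhedral Invariance and Quantitative Bounds for Robust Greedy Dynamics," arXiv:2609.18342.

Harks, T. [2026b]. "Last-Iterate Convergence of Frank-Wolfe for Nonlinear Variational Inequalities on Polytopes," arXiv:2610.17127.

Hough, M. [2026]. "Convergence of the Frank-Wolfe Algorithm for Monotone Variational Inequalities," arXiv:2603.12104.

Hundal, H. S. [2004]. "An Alternating Projection That Does Not Converge in Norm," *Nonlinear Analysis* 57, 35-61.

LeBlanc, L. J., E. K. Morlok and W. P. Pierskalla [1975]. "An Efficient Approach to Solving the Road Network Equilibrium Traffic Assignment Problem," *Transportation Research* 9, 309-318.

Magnanti, T. L. and G. Perakis [2004]. "Solving Variational Inequality and Fixed Point Problems by Line Searches and Potential Optimization," *Mathematical Programming* 101, 435-461.

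Manselli, P. and C. Pucci [1991]. "Maximum Length of Steepest Descent Curves for Quasi-Convex Functions," *Geometriae Dedicata* 38, 211-227.

Russo, D. and B. Van Roy [2013]. "Eluder Dimension and the Sample Complexity of Optimistic Exploration," *Advances in Neural Information Processing Systems* 26.

Young, L. C. [1936]. "An Inequality of the Hölder Type, Connected with Stieltjes Integration," *Acta Mathematica* 67, 251-282.
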